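# How many suspects remain? A spectral threshold for source localization in regular networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A diffusion starts at an unknown node and crosses each edge in unit time. Observers chosen in advance report their infection times with independent, identically distributed noise. We ask how far the source can be narrowed down in a regular network with $N$ nodes and fixed degree $\Delta$ whose nontrivial eigenvalues have modulus at most $\Delta^\theta$. For $1/2<\theta<2/3$ and any fixed noise distribution, $O(\log N)$ random observers leave at most $N^{(2\theta-1)/(1-\theta)}$ suspects. As a guarantee over all degrees, this exponent cannot be improved, even with the best $N^{o(1)}$ noiseless observers. The eigenvalue $\Delta^{2/3}$ is a threshold up to an absolute constant factor. At or below it, $O(\log N)$ observers obtain $\Omega(\log N)$ bits about the source. For infinitely many degrees, we construct networks with nontrivial eigenvalues $O(\Delta^{2/3})$ in which any $r$ observers obtain only $O(\log r+\log\log N)$ bits.**

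***Keywords*—source localization, observer selection, Chernoff distance, expander graphs, metric dimension**

## I. Introduction

The origin of an epidemic or a rumor usually has to be inferred from the infection times of a few monitored nodes, called observers [1]. For noiseless times and deterministic spreading, the number of observers needed is the metric dimension of the network [2]. Zejnilović, Xavier, Gomes and Sinopoli [3] added exponential incubation noise and showed that, as the noise vanishes, the error exponent is the smallest Chernoff distance between two source candidates. They also asked what the topology allows the best observers to achieve, and studied this for complete graphs, stars, paths and trees. Other bounds on the number of observers cover distance-regular graphs [4], Erdős–Rényi graphs [5], [6], random regular graphs [7], and the path with random transmission delays [8]. Each of these results uses a specific structure or random model.

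We look for a guarantee that can be checked on a given network. The natural candidate is the second eigenvalue, which is easy to compute and bounds the speed of the diffusion. It is known to control the distribution of distances from one node [9]–[11]. Localization requires more, since the distances from different nodes must also differ from each other. Even a very good expander can contain nodes with identical neighborhoods, so we measure performance by the number of suspects that remain.

We determine the worst case of this number for regular networks, in the limit of large degree. Let the degree $\Delta$ be fixed, let the nontrivial eigenvalues have modulus at most $\Delta^\theta$ with $1/2<\theta<1$, and put

$$\kappa_\infty(\theta)=\min\left\{1,\ \frac{2\theta-1}{1-\theta}\right\}. \tag{1}$$

For any fixed noise distribution, $O(\log N)$ random observers leave at most $N^{\kappa_\infty(\theta)}$ suspects, and in a Ramanujan network they leave fewer than 64 (Theorems 1 and 2). Every smaller exponent fails for infinitely many degrees, even with a small power of $N$ optimally placed noiseless observers (Theorem 3). Thus all regular networks are informative up to the eigenvalue $\Delta^{2/3}$, which is far beyond the Ramanujan bound $2\sqrt{\Delta-1}$. At a constant multiple of $\Delta^{2/3}$, again for infinitely many degrees, the information available to $O(\log N)$ observers can fall from $\Omega(\log N)$ to $O(\log\log N)$ bits (Theorem 4).

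The polynomial estimates that we use are standard [9]–[11], as is the random sampling of separating nodes [4], [5]. The new step in the upper bound is a comparison of two norms of the average ball around a set of suspects. The matching networks combine de Bruijn's shift register [12], the Ramanujan graphs of [9], and the random lifts of [13], [14].

## II. Source localization model

We use the model of [3] with a general noise distribution. The network is a known connected simple graph on $N$ nodes, with graph distance $d(i,j)$. A uniformly distributed source $s$ starts the diffusion at time 0. The observers $O=\{o_1,\dots,o_r\}$ are selected beforehand, and they report

$$\boldsymbol x=\boldsymbol a^s+\boldsymbol n,\qquad a^s_l=d(o_l,s).$$

The entries of $\boldsymbol n$ are independent of each other and of $s$, and have a common known distribution. For exponential noise of rate $\lambda$, it is shown in [3] that the Chernoff distance between candidates $i$ and $j$ is $\lambda\,\mathcal C(i,j)$, where

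$$\mathcal C(i,j)=\tfrac12\|\boldsymbol a^i-\boldsymbol a^j\|_1+\tfrac12\left|\mathbf 1^T(\boldsymbol a^i-\boldsymbol a^j)\right|. \tag{2}$$

For general noise, let $\rho$ be the supremum of the Bhattacharyya coefficient between the laws of $n_1$ and $n_1+t$, over nonzero integers $t$. No probability law is invariant under a nonzero shift, and the coefficient tends to 0 as $|t|\to\infty$. Hence $\rho<1$. Exponential noise has $\rho=e^{-\lambda/2}$.

An estimator outputs a list of suspects, and succeeds if the list contains $s$. Suppose that, after a fraction at most $p_0$ of the nodes is excluded, $\boldsymbol a^s$ takes at most $n_*$ values. Sources with the same value produce the same observation law, so their probabilities of being listed sum to at most the list size $L$. Bounding also the entropy of $\boldsymbol a^s$, we obtain for every noise distribution

$$P(\text{success})\le p_0+\frac{n_*L}{N},\qquad I(s;\boldsymbol x)\le\log(2n_*)+p_0\log N. \tag{3}$$

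An *$(N,\Delta,\mu)$-network* is a $\Delta$-regular network whose adjacency matrix $A$ has all its eigenvalues, other than $\pm\Delta$, in $[-\mu,\mu]$. We fix $\Delta\ge3$ and $2\sqrt{\Delta-1}\le\mu<\Delta$, and let $N$ grow. Smaller values of $\mu$ admit only finitely many networks, by the Alon–Boppana bound (see [9]). The case $\mu=2\sqrt{\Delta-1}$ is called *Ramanujan*. We write $B(W,t)$ for the set of nodes within distance $t$ of a node or set $W$. Logarithms are natural unless marked otherwise.

## III. Observer node selection

### A. Two spectral rates

Define

$$\gamma=\left(\frac{\Delta+\sqrt{\Delta^2-\mu^2}}{\mu}\right)^2,\qquad \sigma=\frac{\mu+\sqrt{\mu^2-4(\Delta-1)}}{2},$$

and

$$\kappa(\Delta,\mu)=\frac{2\log\sigma}{\log\gamma}-1 .$$

Balls grow at rate at least $\gamma$, while $\sigma$ will limit the rate at which balls with different centers can accumulate on one small set. In the Ramanujan case $\kappa=0$. In general $\sigma<\mu$ and $\gamma>\Delta^2/\mu^2$, so

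$$\kappa(\Delta,\Delta^\theta)<\frac{2\theta-1}{1-\theta}. \tag{4}$$

In particular, $\kappa<1$ whenever $\mu\le\Delta^{2/3}$.

*Lemma 1:* For an integer $\ell\ge1$, put

$$R=\gamma^\ell/16,\qquad \Lambda=2(\ell+1)^2\sigma^\ell,\qquad M=2\Delta^\ell .$$

The following hold in every $(N,\Delta,\mu)$-network.

(a) If $|B(W,\ell)|\le N/8$, then $|B(W,\ell)|\ge R|W|$.

(b) There is a nonnegative matrix $Q$, with $Q_{ij}\ge1$ whenever $d(i,j)\le\ell$, such that every vector $f$ satisfies

$$\|Qf\|_2\le\Lambda\|f\|_2+M\sqrt{2/N}\,\|f\|_1 .$$

*Proof:* The eigenvalues $\pm\Delta$ account for at most two eigenvectors, which have entries $\pm N^{-1/2}$. Hence every polynomial $\psi$ satisfies

$$\|\psi(A)f\|_2\le\max_{|x|\le\mu}|\psi(x)|\,\|f\|_2+\max|\psi(\pm\Delta)|\sqrt{2/N}\,\|f\|_1. \tag{5}$$

For (a), take $\psi(x)=T_\ell(x/\mu)$, where $T_\ell$ is the Chebyshev polynomial of the first kind. Then $|\psi|\le1$ on $[-\mu,\mu]$, and $|\psi(-\Delta)|=\psi(\Delta)\ge\gamma^{\ell/2}/2$. The vector $\psi(A)\mathbf 1_W$ is supported on $B=B(W,\ell)$, and its entries sum to $\psi(\Delta)|W|$. The Cauchy–Schwarz inequality and (5) give

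$$\psi(\Delta)|W|\le\sqrt{|B||W|}+\psi(\Delta)|W|\sqrt{2|B|/N}.$$

For $|B|\le N/8$, this yields $|B|\ge\psi(\Delta)^2|W|/4\ge R|W|$.

For (b), let $Q_{ij}$ count the non-backtracking walks of length at most $\ell$ from $i$ to $j$. Then $Q=\sum_{t=0}^{\ell}\psi_t(A)$, where (see [11])

$$\sum_{t\ge0}\psi_t(x)w^t=\frac{1-w^2}{1-xw+(\Delta-1)w^2}.$$

For $|x|\le\mu$, the denominator factors as $(1-z_1w)(1-z_2w)$ with $|z_1|,|z_2|\le\sigma$. Therefore $|\psi_t(x)|\le2(t+1)\sigma^t$. Also $|\psi_t(\pm\Delta)|\le\Delta^t$. Summing over $t$ and using (5) proves the claim. ■

### B. The number of suspects

A node $o$ *separates* $i$ and $j$ if $d(o,i)\ne d(o,j)$. Let $U_\varepsilon(i)$ be the set of nodes $j$ such that at most $\varepsilon N$ nodes separate $i$ and $j$. Note that $j\in U_\varepsilon(i)$ if and only if $i\in U_\varepsilon(j)$.

*Theorem 1:* For every $\eta>0$ there is $\varepsilon=\varepsilon(\Delta,\mu,\eta)>0$ such that, for $N$ large, every node $i$ of every $(N,\Delta,\mu)$-network satisfies

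$$|U_\varepsilon(i)|\le N^{\kappa(\Delta,\mu)+\eta}.$$

In the Ramanujan case, $\varepsilon$ can be chosen so that $|U_\varepsilon(i)|<64$.

*Proof:* We may assume $\kappa<1$, which means $\sigma<\gamma$. Fix $\ell$ so large that

$$R\ge\Lambda+2,\qquad \frac{2\log\Lambda}{\log R}-1\le\kappa+\frac\eta2 .$$

Put $\delta=1/(36M^3)$, $\varepsilon=\delta/2$ and $U=U_\varepsilon(i)$, and assume $N>1/\delta$.

Let $J\ge1$ be the least integer for which $B=B(i,J\ell)$ has at least $\delta N$ nodes. Increasing a radius by $\ell$ multiplies the size of a ball by at most $M$, so

$$\delta N\le|B|\le M\delta N=\frac{N}{36M^2}. \tag{6}$$

For $j\in U$, every node in the symmetric difference of $B(j,J\ell)$ and $B$ separates $i$ and $j$. This difference therefore has at most $|B|/2$ nodes, and

$$|B(j,J\ell)\cap B|\ge\tfrac12|B|,\qquad |B(j,J\ell)|\le\tfrac32|B|\le N/8. \tag{7}$$

Consider the average balls

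$$f_t=\frac1{|U|}\sum_{j\in U}\mathbf 1_{B(j,t\ell)},\qquad 0\le t\le J .$$

We have $\|f_0\|_1=1$ and $\|f_0\|_2=|U|^{-1/2}$. By (7), Lemma 1(a) applies to each ball, so $\|f_{t+1}\|_1\ge R\|f_t\|_1$ for $t<J$. Consequently,

$$R^J\le N,\qquad \|f_t\|_1\le\tfrac32|B|\,R^{t-J}. \tag{8}$$

On the other hand, $\mathbf 1_{B(j,(t+1)\ell)}\le Q\mathbf 1_{B(j,t\ell)}$ entrywise, so $0\le f_{t+1}\le Qf_t$. Iterating Lemma 1(b) and inserting (8), we get

$$\begin{aligned}\|f_J\|_2&\le\frac{\Lambda^J}{\sqrt{|U|}}+\frac{3M|B|}{2}\sqrt{\frac2N}\sum_{t=0}^{J-1}\Lambda^{J-1-t}R^{t-J}\\ &\le\frac{\Lambda^J}{\sqrt{|U|}}+\frac{\sqrt{|B|}}4 .\end{aligned} \tag{9}$$

The last step uses (6) and the fact that the sum is at most $1/(R-\Lambda)\le1/2$.

By (7), the entries of $f_J$ on $B$ sum to at least $|B|/2$. Hence $\|f_J\|_2\ge\sqrt{|B|}/2$. Comparing this with (9), and using $R^J\le N$, gives

$$|U|\le\frac{16\Lambda^{2J}}{|B|}\le\frac{16}{\delta}N^{\kappa+\eta/2},$$

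which proves the first claim.

In the Ramanujan case $\gamma=\Delta-1$ and $|B(i,t)|\le3\gamma^t$. Take $\varepsilon=1/(2048\gamma)$, and choose $t$ with $N/(32\gamma)<\gamma^t\le N/32$. If some $W\subseteq U_\varepsilon(i)$ had 64 nodes, then

$$|B(W,t)|\le3\gamma^t+64\varepsilon N<4\gamma^t\le N/8 .$$

Lemma 1(a) with $\ell=t$ would then give $|B(W,t)|\ge4\gamma^t$, a contradiction. ■

Let $\hat s$ be a maximum likelihood estimate of the source. We output the list $U_\varepsilon(\hat s)$, whose size is bounded by Theorem 1.

*Theorem 2:* Let $O$ be a uniformly random set of $r\ge24\varepsilon^{-1}\log N$ nodes. With probability at least $1-1/N$, it has both of the following properties.

(a) $\mathcal C(i,j)\ge\varepsilon r/4$ for all $i$ and all $j\notin U_\varepsilon(i)$.

(b) For every noise distribution and every source $s$,

$$P\big(s\notin U_\varepsilon(\hat s)\big)\le N\rho^{\varepsilon r/2}.$$

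*Proof:* Let $j\notin U_\varepsilon(i)$. The number of observers separating $i$ and $j$ is hypergeometric with mean greater than $\varepsilon r$. The Chernoff bound applies to sampling without replacement [15], so this number is below $\varepsilon r/2$ with probability at most $e^{-\varepsilon r/8}\le N^{-3}$. With probability at least $1-1/N$, all such pairs are therefore separated by at least $\varepsilon r/2$ observers. Then (a) follows from (2).

Given the source $s$, the probability that $j$ is at least as likely as $s$ is bounded by the Bhattacharyya coefficient of their observation laws. This coefficient is a product over the observers, so it is at most $\rho^{\varepsilon r/2}$ when $j\notin U_\varepsilon(s)$. Summing over $j$ proves (b). ■

By (4), $O(\log N)$ observers thus leave at most $N^{\kappa_\infty(\theta)}$ suspects, with success probability tending to 1. For $\mu\le\Delta^{2/3}$ the list has size at most $N^{1-c}$ for some $c>0$, and Fano's inequality gives $I(s;\boldsymbol x)=\Omega(\log N)$.

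The order $\log N$ is necessary for this, by an entropy argument as in [6]. Since $d(o,\cdot)$ changes by at most 1 along an edge, the spectral gap bounds the variance of $d(o,s)$ by $\Delta/(2(\Delta-\mu))$. An integer variable with bounded variance has bounded entropy, so $I(s;\boldsymbol x)=O(r)$.

## IV. Networks that hide the source

Our networks have two kinds of edges. *Slow* edges make up most of the degree and provide the spectral gap, but they are highly redundant and create few distinct routes. *Fast* edges create more routes, so shortest paths mostly use them. Each fast edge shifts a register that forms part of the name of a node, and erases one of its symbols.

### A. Construction

We use two published results.

*Ramanujan Cayley graphs [9].* Let $p$ and $q$ be primes congruent to 1 modulo 4, with $q$ large and $p$ a square modulo $q$. Then $\Gamma=\mathrm{PSL}_2(q)$, of order $q(q^2-1)/2$, has a symmetric set of $p+1$ generators whose Cayley graph is simple, non-bipartite and Ramanujan. Up to scalars, the generators are images of integer quaternions of norm $p$ under a ring homomorphism. This homomorphism sends the quaternion $(a_0,a_1,a_2,a_3)$ to a matrix with trace $2a_0$ and determinant $\sum_i a_i^2$.

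*Random signings [14].* There is an absolute constant $C_0\ge2$ with the following property. Take a non-bipartite Ramanujan graph of fixed degree $g$ on $n$ nodes, with $n$ large, and give its edges independent uniform signs. The signed adjacency matrix has norm at most $C_0\sqrt g$, except with probability $e^{-c_gn}$, where $c_g>0$. This is the theorem of [14] on random cyclic lifts, in the case of 2-lifts.

Let $S$ be the generating set for a prime $p$, and put $g=|S|$. The construction has two variants. In the first, $T$ is the generating set for another such prime $p'$. In the second, $T=\{1\}$ and $p'=1$. Put $h=|T|$, and let $H_S$ and $H_T$ be the Cayley graphs under right multiplication. We fix $p$ and $p'$, and let $q$ grow through the primes congruent to 1 modulo $4pp'$. These are admissible by quadratic reciprocity.

Let $\tau=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Left multiplication by $\tau$ is an automorphism of $H_S$ of odd prime order $q$ without fixed nodes. Hence each of its orbits on edges has size $q$.

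Let $\Sigma$ and $Z$ be vector spaces over $\mathbb F_2$ of fixed sizes $F$ and $k$, and let $2\le m\le(q-1)/2$. The nodes of the network are the triples

$$(v,y,z)\in\Gamma\times\Sigma^m\times Z,\qquad N=k|\Gamma|F^m .$$

For each edge $e$ of $H_S$, draw a uniform $\xi(e)\in\Sigma$, and put

$$c(e)=\big(\xi(\tau e),\xi(\tau^2e),\dots,\xi(\tau^me)\big). \tag{10}$$

In the first variant, also draw a uniform pair $(b(e),b'(e))\in\Sigma^m\times Z$ for each edge $e$ of $H_T$. In the second variant, set $b=0$ and $b'=0$. All draws are independent.

A *slow step* with label $u\in S$ leads from $(v,y,z)$ to any of the nodes

$$\big(vu,\ y+c(e),\ z'\big),\qquad e=\{v,vu\},\quad z'\in Z .$$

A *forward step* with label $t\in T$ leads to any of the nodes

$$\big(\tau vt,\ (y_2,\dots,y_m,a)+b(e),\ z+b'(e)\big),\qquad e=\{v,vt\},\quad a\in\Sigma .$$

A *backward step* is the reverse of a forward step, and both are called *fast*. The reverse of a slow step is again a slow step, so these steps define an undirected graph.

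*Lemma 2:* For $q$ large, this graph is simple and regular of degree $\Delta=gk+2hF$. For some outcome of the draws, all its eigenvalues on the orthogonal complement of the constants have modulus at most

$$2C_0\big(k\sqrt g+F\sqrt h\big). \tag{11}$$

*Proof:* Each node has $gk$ distinct slow neighbors, $hF$ distinct forward neighbors and $hF$ distinct backward neighbors. A loop, or a coincidence between two types, would make a conjugate of $\tau^{\pm1}$ or $\tau^{\pm2}$ equal to a product of at most two generators. Such a conjugate is not scalar and satisfies $\mathrm{tr}^2=4\det$. The product comes from a quaternion of bounded norm, and has

$$\mathrm{tr}^2-4\det=-4(a_1^2+a_2^2+a_3^2).$$

For large $q$, this vanishes modulo $q$ only if the product is scalar. Hence the graph is simple.

Write $A=A_S+P+P^T$, where $A_S$ sums a function over slow neighbors and $P$ sums it over forward neighbors. All three operators preserve the complement of the constants. We decompose functions into orthogonal components $\phi(v)\chi(y,z)$, where $\chi$ ranges over the characters of $\Sigma^m\times Z$.

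The operator $A_S$ annihilates a component unless $\chi$ is trivial on $Z$. In that case it acts on $\phi$ as $k$ times the adjacency matrix of $H_S$ with signs $\chi(c(e),0)$. For trivial $\chi$ and $\phi$ of mean zero, its norm is at most $2k\sqrt g$.

For nontrivial $\chi$, split each $\tau$-orbit of edges into two runs of at most $(q+1)/2$ consecutive edges. Let $i$ be the last register position on which $\chi$ is nontrivial. As $m\le(q-1)/2$, the sign of $e$ involves the variable $\xi(\tau^ie)$, on which no earlier sign in its run depends. Different orbits use different variables. The signed matrix is therefore a sum of two matrices, each with independent uniform signs on a subset of the edges and zeros elsewhere.

Fill the remaining edges of either matrix with auxiliary random signs, and then with their negatives. This expresses it as the average of two uniformly signed matrices. By [14], the norm of $A_S$ on this component is at most $2C_0k\sqrt g$, except with probability $4e^{-c_g|\Gamma|}$.

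The operator $P$ annihilates a component unless $\chi$ is trivial on the last register position. In that case it sends $\phi\chi$ to

$$F\,\chi\big((y_2,\dots,y_m,0),z\big)\sum_{t\in T}\chi\big(b(e),b'(e)\big)\,\phi(\tau vt),\qquad e=\{v,vt\}.$$

Distinct characters of this kind remain distinct after the shift, so their images are orthogonal. In the second variant it follows that $\|P\|\le F$. In the first variant, the sum applies a signed adjacency matrix of $H_T$ to $\phi(\tau\,\cdot)$. The signs are all positive for trivial $\chi$, and independent and uniform otherwise. On the complement of the constants, each component thus has norm at most $C_0F\sqrt h$, except with probability $e^{-c_h|\Gamma|}$.

There are $kF^m=e^{O(q)}$ characters, while $|\Gamma|$ has order $q^3$. A union bound completes the proof. ■

We fix such an outcome. In both applications below, (11) is less than $\Delta$, so the graph is connected.

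### B. What distances reveal

A *pattern* is a sequence of step types (slow, forward or backward) together with their labels. Its *displacement* at a given time is the number of forward steps so far minus the number of backward steps. Let $\alpha\ge0$ and $-\beta\le0$ be the largest and smallest displacements. Define

$$\mathcal I=\{i:\alpha<i\le m-\beta\},\qquad \nu=|\mathcal I| .$$

These are the positions of the source register that are never shifted out.

*Lemma 3:* Fix a pattern and a node $o$. The nodes from which a walk with this pattern leads to $o$ form a set

$$\{(v,y,z):\ v=v_0,\quad y_i=w_i\text{ for all }i\in\mathcal I,\quad z\in Z_0\}, \tag{12}$$

where $v_0$, $w_i$ and $Z_0$ depend only on the pattern and $o$. If the pattern contains a slow step, then $Z_0=Z$.

*Proof:* Each labeled step permutes $\Gamma$. The pattern and $o$ therefore determine the first coordinate throughout the walk, and with it all the added values of $c$, $b$ and $b'$.

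At displacement $\omega$, the symbol that started in position $i$ is in position $i-\omega$, unless it has been erased. It survives to the end exactly when $i\in\mathcal I$, and it changes only by known additive constants. This gives one equation for each $i\in\mathcal I$. Every other final symbol was inserted during the walk and can be given any value. Finally, $z$ evolves independently of $y$, and a slow step resets it arbitrarily. ■

Fix integers $n_0,K\ge0$, and call a pattern *short* if its length is at most $m+n_0$. Call $s$ *exceptional for $o$* if $d(s,o)>m+n_0$, or if a short pattern with $\nu>K$ leads from $s$ to $o$.

*Lemma 4:* On the nodes that are exceptional for no observer, $\boldsymbol a^s$ takes at most $k|\Gamma|F^{4K+2n_0}$ values.

*Proof:* For such a node, $d(s,o)$ is the least length of a short pattern with $\nu\le K$ that leads from $s$ to $o$. Consider any short pattern with $1\le\nu\le K$. It has $\alpha+\beta=m-\nu$, and it needs at least $\alpha+\beta+\min\{\alpha,\beta\}$ fast steps to reach both extreme displacements. Hence $\min\{\alpha,\beta\}\le K+n_0$, and $\mathcal I$ lies within the first or the last $2K+n_0$ positions.

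By Lemma 3, whether a short pattern with $\nu\le K$ leads from $s$ to $o$ therefore depends on $s$ only through $v$, $z$ and these positions of $y$. The same coordinates determine $\boldsymbol a^s$. ■

### C. Optimality of the exponent

*Theorem 3:* Let $1/2<\theta<1$ and $0<\eta<\kappa_\infty(\theta)$. For infinitely many $\Delta$, there are $c_0>0$ and arbitrarily large $(N,\Delta,\Delta^\theta)$-networks with the following property. For any set of at most $N^{c_0}$ observers, with or without noise, any estimator that lists at most $N^{\kappa_\infty(\theta)-\eta}$ nodes succeeds with probability at most $2N^{-c_0}$.

*Proof:* Choose $1/2<\theta_1<\theta_2<\min\{\theta,2/3\}$ such that

$$\kappa_\infty(\theta_1)>\kappa_\infty(\theta)-\eta/2,\qquad \theta_2<3\theta_1-1 .$$

Put $\delta=\eta/24$ and $\zeta=\delta(\theta_2-\theta_1)$. We use the first variant. For a large number $D$, take

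$$F\asymp D^{4\theta_1-2},\quad h\asymp D^{4-6\theta_1},\quad g\asymp D^{2-2\theta_2},\quad k\asymp D^{2\theta_2-1},$$

each within a factor 2 of the stated power. This is possible by the prime number theorem for arithmetic progressions. Then

$$\Delta\asymp D,\quad k\sqrt g\asymp D^{\theta_2},\quad F\sqrt h\asymp D^{\theta_1},\quad \frac{g}{hF}\asymp D^{-2(\theta_2-\theta_1)},$$

and $\log F/\log(hF)\to\kappa_\infty(\theta_1)$. For every sufficiently large $D$, the bound (11) is therefore at most $\Delta^\theta$, and

$$h\le g\le hF,\qquad 16h^{-\zeta}\le\frac13,\qquad 9g^\zeta\Big(\frac g{hF}\Big)^\delta\le\frac13, \tag{13}$$

$$(1-6\delta)\frac{\log F}{\log(hF)}>\kappa_\infty(\theta)-\frac{3\eta}4. \tag{14}$$

Fix such a $D$ and let $q$ grow. Set $m=\lceil\log_h|\Gamma|\rceil$, $n_0=\lfloor\zeta m\rfloor$ and $K=\lfloor\delta m\rfloor$. Then $\log N=m\log(hF)+O(1)$. We bound the fraction of nodes that are exceptional for a fixed node $o$, whose first coordinate we denote by $v'$.

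First consider the patterns consisting of $n=m+n_0-1\ge m$ forward steps, followed by one slow step with a fixed label $u$. They have $\mathcal I=\emptyset$ and $Z_0=Z$. One of them leads from $(v,y,z)$ to $o$ whenever $H_T$ has a walk of length $n$ from $v$ to $\tau^{-n}v'u^{-1}$.

The $n$-step random walk on $H_T$ from the latter node has squared Euclidean distance at most $(4/h)^n$ from the uniform distribution. Each node that it cannot reach contributes $|\Gamma|^{-2}$ to this quantity. By (13), the fraction of nodes $s$ with $d(s,o)>m+n_0$ is thus at most

$$|\Gamma|(4/h)^n\le h^2\big(16h^{-\zeta}\big)^m\le h^23^{-m}. \tag{15}$$

Next consider the short patterns with a given $\nu>K$. Their step types can be chosen in at most $2\cdot9^m$ ways. At least $m-\nu$ steps are fast and $h\le g$, so the labels can be chosen in at most $h^{m-\nu}g^{n_0+\nu}$ ways. By (12), each pattern leads to $o$ from a fraction at most $1/(|\Gamma|F^\nu)\le h^{1-m}F^{-\nu}$ of the nodes. By (13), all these patterns together account for a fraction at most

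$$\sum_{\delta m<\nu\le m}2h\,9^mg^{n_0}\Big(\frac g{hF}\Big)^\nu\le2hm\,3^{-m}. \tag{16}$$

For large $m$, (15) and (16) sum to at most $2^{-m}$, uniformly in $o$. By Lemma 4, we can apply (3) with $p_0=r2^{-m}$ and $n_*=NF^{-(1-6\delta)m}$. In view of (14), the success probability is at most $r2^{-m}+N^{-\eta/4}$ for large $m$. The claim follows with $c_0=\min\{\eta/4,\ 1/(3\log_2(hF))\}$. ■

In these networks, the selection criterion of [3] equals zero for every set of at most $N^{c_0}$ observers, since a positive value would allow exact noiseless localization.

### D. The threshold

For $\theta\ge2/3$, Theorem 3 still allows the observers to learn a small constant fraction of the $\log N$ units of information in the source. The second variant removes this fraction. The reason is that (10) makes slow and fast steps commute, so reordering them creates no new routes.

*Theorem 4:* There is an absolute constant $C_1$ such that, for infinitely many $\Delta$, there are a constant $C_2=C_2(\Delta)$ and arbitrarily large $(N,\Delta,C_1\Delta^{2/3})$-networks with the following property. For any set of $r\ge1$ observers, with or without noise,

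$$I(s;\boldsymbol x)\le C_2(\log r+\log\log N),$$

and any estimator that lists at most $L$ nodes succeeds with probability at most

$$\frac1{\log N}+\frac{L\,(r\log N)^{C_2}}{N}.$$

*Proof:* Use the second variant with a large prime $p$ and $m=(q-1)/2$. Choose the powers of two $F\in[2g,4g)$ and $k\in[\sqrt g,2\sqrt g)$. Then $\Delta\ge g^{3/2}$, and (11) is at most $12C_0g\le12C_0\Delta^{2/3}$. We take $C_1=12C_0$. From now on, implied constants may depend on $\Delta$. We have $\log N\asymp m$ and $|\Gamma|=O(m^3)$.

Let $n_0$ be the diameter of $H_S$ plus 2. Since $H_S$ is an expander, $n_0=O(\log m)$. Any node can be joined to any other by $m$ forward steps followed by between 1 and $n_0$ slow steps, by Lemma 3. Hence all distances are at most $m+n_0$.

Fix $o=(v',y',z')$. Consider a short pattern with $\nu\ge1$, final displacement $\omega$, and slow labels $u_1,\dots,u_j$ in this order. It has at least $m-\nu$ fast steps, so $j\le n_0+\nu$. In (12) we have

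$$v_0=\tau^{-\omega}v'(u_1\cdots u_j)^{-1}.$$

Let $e_1,\dots,e_j$ be the edges of the walk $v_0,\ v_0u_1,\ \dots,\ v_0u_1\cdots u_j$ in $H_S$. If the $n$th slow step is taken at displacement $\omega'$, it uses the edge $\tau^{\omega'}e_n$. By (10), it adds

$$c(\tau^{\omega'}e_n)_{i-\omega'}=\xi(\tau^ie_n)$$

to the symbol that started in position $i\in\mathcal I$. This value does not depend on $\omega'$. Therefore

$$w_i=y'_{i-\omega}+\sum_{n=1}^j\xi(\tau^ie_n),\qquad i\in\mathcal I .$$

The conditions on $v$ and $y$ in (12) are thus determined by $\alpha$, $\beta$, $\omega$ and the slow labels, however the steps are interleaved. For a given $\nu$, these data can be chosen in at most $2m^2g^{n_0+\nu}$ ways. Each choice accounts for a fraction at most $F^{-\nu}$ of the nodes. As $F\ge2g$, the fraction of nodes exceptional for $o$ is at most

$$\sum_{\nu>K}2m^2g^{n_0}(g/F)^\nu\le2m^2g^{n_0}2^{-K}.$$

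Now take

$$K=\big\lceil\log_2\big(2rm^2g^{n_0}\log N\big)\big\rceil=O(\log r+\log\log N).$$

The nodes exceptional for some observer form a fraction at most $1/\log N$. By Lemma 4, on the remaining nodes $\boldsymbol a^s$ takes at most $k|\Gamma|F^{4K+2n_0}=(r\log N)^{O(1)}$ values. Both claims follow from (3). ■

## V. Conclusion

We have determined what the second eigenvalue guarantees for source localization in regular networks, with unit transmission times and observers fixed in advance. Taking the worst case over fixed degrees $\Delta$ and networks with nontrivial eigenvalues of modulus at most $\Delta^\theta$, the exponent of the number of remaining suspects is exactly $\min\{1,(2\theta-1)/(1-\theta)\}$ for $1/2<\theta<1$. Logarithmically many random observers attain it under any fixed noise distribution. Optimal selection of $N^{o(1)}$ noiseless observers does not improve it. A constant fraction of the source's entropy can always be learned when the eigenvalues are at most $\Delta^{2/3}$, and for infinitely many degrees this fails at a constant multiple of that value.

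We have not determined the exact exponent for each fixed degree, or the constant in the threshold. Extensions to irregular networks and to random transmission delays are also left for future work.
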